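# Separating Noise from Unmodeled Dynamics without a Bound on the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality evaluation by minimum description complexity needs the noise variance. We ask whether this variance can be learned from $N$ samples when all $N$ taps of the impulse response $h$ are unknown, so that the full model leaves no residual. The system starts from rest, the input is IID with zero mean and unit variance, and the noise is white Gaussian with variance $\sigma^2$. The only prior assumption on the system is $\|h\|^2\le\rho\sigma^2$, for a given $\rho\ge1$.

Conditionally on the input, uniformly consistent estimation of $\sigma^2$ is possible if and only if $\log\rho=o(N)$. In this range the minimax relative mean-square error is asymptotically $2\log(\rho\sqrt N)/N$, which is $(\log N)/N$ for fixed $\rho$. We also find the exact asymptotic cost of the unknown variance in estimating the reconstruction error, and give simultaneous bounds on this error for a nested family of models of all orders.

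The results rest on a new law for the lower triangular Toeplitz matrix $U$ of the input. If $t\to\infty$ and $t=o(N)$, the number of eigenvalues of $UU^T/N$ below $e^{-t}$ is asymptotic in probability to $N/t$.

# Chapter 1. Introduction

A model of low order leaves part of the output unexplained. Some of that part is noise, and some is dynamics which the model omits. To judge the model we have to tell the two apart.

The minimum description complexity (MDC) method of Beheshti [2] does this without assuming that the true system belongs to the competing model sets. It works with the first $N$ taps of the impulse response and uses the noise variance to extract the unmodeled part from the output error. When the variance is unknown, Section 5.2.1 of [2] replaces it by the output error of a model of order $M\ll N$. Whatever that model omits is then counted as noise. The assumption which MDC set out to remove returns at this step.

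Can the noise be separated from the dynamics with no bound on the order? There are as many taps as samples, and the input matrix is invertible whenever the first input is nonzero. Every record can then be fitted exactly, which suggests a negative answer.

The answer is nevertheless positive, and the reason lies in the zeros of the input. At a point $z$ where the transform of the input vanishes, the transform of the output contains only noise, whatever the system is. Truncating the record disturbs this by a term with the factor $z^N$. The transform of an IID input has infinitely many zeros in the unit disk, so the record should contain many nearly pure noise samples. We count these samples and show that asymptotically no estimator does better than their mean square.

The paper is organized as follows. Chapter 2 reviews related work. Chapter 3 counts the small singular values of the input matrix. Chapter 4 gives the estimator, its optimality, and the bounds needed by MDC. Chapter 5 compares other estimators and settings, and Chapter 6 concludes. The longer proofs are in the appendices.

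# Chapter 2. Background

## 2.1 Notations and Definitions

The input $u_0,u_1,\dots$ is a real IID sequence with zero mean and unit variance. Its transform $u(z)=\sum_{k\ge0}u_kz^k$ converges in the unit disk almost surely. Only the first $N$ terms are applied to the system. They form the matrix $U$ with entries $U_{ij}=u_{i-j}$ for $0\le j\le i<N$, and zeros above the diagonal.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $UU^T/N$, and define

$$\nu(t)=\#\{k:\lambda_k\le e^{-t}\},\qquad \langle f\rangle_r=\frac1{2\pi}\int_0^{2\pi}f(re^{i\omega})\,d\omega .$$

Logarithms are natural and $\gamma$ is Euler's constant. For a standard normal $Z$, $Q(\beta)=\Pr(|Z|\le\beta)$. The symbol $o_P(1)$ denotes a function of the input which tends to zero in probability.

## 2.2 Estimation of the Noise Variance

Dicker [6], Janson, Barber and Candès [9], and Verzelen and Gassiat [15] study the noise level in high-dimensional regression without sparsity. Their designs have independent rows, and the coefficients are fixed before the design is drawn. The method of [9] weights the squared coordinates of the output in the left singular basis. Our estimator has this form too. Here, however, the rows are shifts of one sequence, and the guarantees hold for all admissible systems once the input is given.

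## 2.3 Triangular and Toeplitz Matrices

Reversing the rows of $U$ gives a triangular Hankel matrix. Basu, Bose, Ganguly and Hazra [1] prove by the method of moments that its spectrum has a limiting distribution. Hence the empirical distribution of the $\lambda_k$ converges weakly in probability to a nonrandom law $\mu$.

For triangular matrices with *independent* entries the limit is explicit [7], and its density near zero is asymptotic to $1/(x\log^2x)$ [4].

For a *fixed* symbol, zeros inside the disk are known to produce exponentially small singular values [3, 5]. Manrique [10] treats random symbols of fixed bandwidth. Wunderlich [16] counts the eigenvalues below $r^{2N}$ for a fixed radius $r$, and relates Gram determinants to logarithmic means over smaller circles.

## 2.4 Discussion

The moment method in [1] does not describe $\mu$ near zero. The fixed-symbol results count a bounded number of singular values. For the variance problem we need about $N/\log N$ of them, at a radius which tends to one as $N$ grows. To our knowledge neither this count nor the behavior of $\mu$ at zero has been obtained before.

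# Chapter 3. Small Singular Values of the Input Matrix

## 3.1 Bounds for an Arbitrary Input

We first show that regularizing the determinant of $UU^T$ amounts to evaluating a Szegő-type integral on a smaller circle. No randomness is involved.

**Theorem 3.1** Let $u\not\equiv0$ be a real power series which converges in the unit disk. For $0<r<1$ and $\tau>0$,

$$\langle\log|u|^2\rangle_r-\log\Big(1+\frac b\tau\Big)\ \le\ \frac1N\log\det\big(UU^T+\tau r^{2N}I\big)\ \le\ \big\langle\log(|u|^2+\tau)\big\rangle_r, \tag{3.1}$$

where

$$b=\frac1N\sum_{l\ge1}r^{2(l-1)N}\sum_{0\le i,j<N}u_{i-j+lN}^2 .$$

**Proof** In Appendix A. ◇

## 3.2 Independent Identically Distributed Input

Put $v_r=E|u(re^{i\omega})|^2=1/(1-r^2)$.

**Lemma 1** As $r\to1$ and $\epsilon\to0$, with $\epsilon\ge0$,

$$\big\langle\log(|u|^2/v_r+\epsilon)\big\rangle_r\to-\gamma\quad\text{in mean square.}$$

**Proof** In Appendix B. ◇

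Estimates of this kind are familiar for random polynomials and series; see [10, 12], and [13] for the Gaussian zero set. We include a proof because we assume only two moments and allow atoms, as in a Bernoulli input.

**Theorem 3.2** For the IID input, as $t\to\infty$ and $N/t\to\infty$,

$$\frac1N\sum_{k=1}^N\log(\lambda_k+e^{-t})=-\log t-\gamma+o_P(1). \tag{3.2}$$

Moreover, each of the following equals $(1+o_P(1))N/t$:

- the number $\nu(t)$;
- the sum $\sum_k(1+e^t\lambda_k)^{-1}$;
- the number of zeros of $u$ in $|z|\le e^{-t/2N}$.

**Proof** Call the left side of (3.2) $F(t)$. Apply Theorem 3.1 with $r^{2N}=e^{-s}$ and $\tau=Ne^{s-t}$, where $s/t\to1$. The middle term of (3.1) is $F(t)+\log N$, and $v_r=(1+o(1))N/t$.

For the upper bound take $s=t-2\log t$. Then $\tau=N/t^2$ and $\tau/v_r\to0$. Lemma 1 gives $F(t)\le-\log t-\gamma+o_P(1)$.

For the lower bound take $s=t+\log t$. Then $\tau=Nt$ and $Eb=N/(1-e^{-s})$, so $b/\tau=o_P(1)$. Lemma 1 with $\epsilon=0$ gives the opposite inequality. This proves (3.2).

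The function $F$ is convex, and $-F'(t)=G(t):=N^{-1}\sum_k(1+e^t\lambda_k)^{-1}$. For fixed $a>1$,

$$\frac{F(t)-F(at)}{a-1}\le tG(t)\le\frac{F(t/a)-F(t)}{1-1/a}.$$

Both numerators are $\log a+o_P(1)$. Letting $a\downarrow1$ gives $tG(t)=1+o_P(1)$. The claim for $\nu$ follows in the same way from

$$G(at)-e^{-(a-1)t}\le\frac{\nu(t)}N\le\big(1+e^{-(1-1/a)t}\big)G(t/a).$$

Finally let $J(t)=\langle\log|u|^2\rangle_r-\log N$ with $r=e^{-t/2N}$. By Lemma 1, $J$ has the expansion (3.2). By Jensen's formula $J$ is convex, and its left derivative is $-1/N$ times the number of zeros in $|z|\le r$. The same convexity argument applies. ◇

**Corollary 1** The limiting law satisfies

$$\mu([0,x])\sim\frac1{\log(1/x)}\qquad(x\downarrow0).$$

In particular it has no atom at zero.

**Proof** Let $t_j\to\infty$, with no atom of $\mu$ at $e^{-t_j}$. Choose $N_j\ge jt_j$ so large that $\nu(t_j)/N_j$ is within $1/(jt_j)$ of $\mu([0,e^{-t_j}])$ with probability at least $1-1/j$. Theorem 3.2 gives $t_j\,\mu([0,e^{-t_j}])\to1$. The remaining points are covered by monotonicity. ◇

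Thus $\mu$ has, to first order, the same mass near zero as the law for independent entries, although $U$ contains only $N$ independent variables.

# Chapter 4. Quality Evaluation with Unknown Noise Variance

## 4.1 Problem Statement

We observe the input and

$$y=Uh+w,\qquad w\sim N(0,\sigma^2I),$$

where $w$ is independent of the input. Both $h\in\mathbb R^N$ and $\sigma>0$ are unknown. For given $\rho=\rho_N\ge1$ and fixed $\eta>0$, define

$$\Theta=\{(h,\sigma):\|h\|^2\le\rho\sigma^2\},$$

$$\Theta_\eta=\{(h,\sigma):\|h\|_{H_\infty}^2\le\rho\sigma^2,\ \|Uh\|^2\le\eta N\sigma^2\}.$$

Here $\|h\|_{H_\infty}=\max_{|z|=1}|\sum_kh_kz^k|$, so $\Theta_\eta\subset\Theta$. The smaller class shows that the lower bound needs neither large resonances nor a strong output.

In this chapter expectations and probabilities are conditional on the input. The terms $o_P(1)$ do not depend on $h$, $\sigma$ or the model order. The minimax risk of a class $\Theta'$ is

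$$R(\Theta')=\inf_{\tilde\sigma^2}\ \sup_{(h,\sigma)\in\Theta'}E\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2 .$$

## 4.2 Estimation of the Noise Variance

Put

$$t=\log(\rho\sqrt N).$$

Let $\Pi$ project on the eigenvectors of $UU^T/N$ with eigenvalues at most $e^{-t}/t$, and let $n$ be its rank. The estimator is

$$\hat\sigma^2=\frac{\|\Pi y\|^2}{n}. \tag{4.1}$$

If $n=0$, use $\|y\|^2/N$ instead.

**Theorem 4.2** Let $\rho\ge1$ and $\log\rho=o(N)$. Then both $R(\Theta)$ and $R(\Theta_\eta)$ equal

$$(2+o_P(1))\,\frac{\log(\rho\sqrt N)}N .$$

The estimator (4.1) attains this risk. In addition $n=(1+o_P(1))N/t$, and the distribution function of $\sqrt{n/2}\,(\hat\sigma^2/\sigma^2-1)$ is within $o_P(1)$ of the standard normal one, uniformly on $\Theta$.

**Proof** Theorem 3.2 gives $n=\nu(t+\log t)=(1+o_P(1))N/t$. The variable $n\hat\sigma^2/\sigma^2$ is noncentral chi-square with $n$ degrees of freedom. On $\Theta$ its noncentrality satisfies

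$$\Lambda=\frac{\|\Pi Uh\|^2}{\sigma^2}\le\frac{Ne^{-t}\rho}{t}=\frac{\sqrt N}{t}. \tag{4.2}$$

Hence $\Lambda/\sqrt n=o_P(1)$, and the risk is

$$\frac{2n+4\Lambda+\Lambda^2}{n^2}=(2+o_P(1))\frac tN .$$

The same chi-square variable is a central one plus $2\sqrt\Lambda Z+\Lambda$, with $Z$ standard normal. This gives the normal limit. The lower bound for $R(\Theta_\eta)$ is in Appendix C. ◇

Inequality (4.2) holds for every input, so it gives confidence intervals at finite $N$. Randomness of the input serves only to make $n$ large. Also, a fixed $\rho$ need not be known. Using $\log N$ in its place attains the risk $(1+o_P(1))(\log N)/N$ for every fixed $\rho$.

**Corollary 2** For $\rho\ge1$, $R(\Theta)\to0$ in probability if and only if $\log\rho=o(N)$.

**Proof** Sufficiency is part of Theorem 4.2. Suppose that $R(\Theta)\to0$ while $\log\rho\ge cN$ along a subsequence. Choose $\epsilon_N\to0$, with $\epsilon_N\ge N^{-1/2}$, such that $R(\Theta)\le\epsilon_N$ with input probability tending to one. Define $\rho'$ by $\log(\rho'\sqrt N)=N\epsilon_N$. Eventually $1\le\rho'\le\rho$ on the subsequence. Theorem 4.2 for $\rho'$ then gives $R(\Theta)\ge(2+o_P(1))\epsilon_N$, a contradiction. ◇

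## 4.3 Bounds on the Reconstruction Error

Let $P_m$ project on the $m$th member of a nested family of output subspaces of dimensions $m=0,\dots,N$. The family may depend on the input but not on $y$. When $u_0\ne0$, the outputs of the $m$-tap models are an example.

The output error, the unmodeled dynamics effect and the reconstruction error are

$$x_m=\frac{\|y-P_my\|^2}N,\qquad g_m=\frac{\|(I-P_m)Uh\|^2}N,\qquad z_m=\frac{\|P_my-Uh\|^2}N .$$

Comparing description complexities is equivalent to comparing the $z_m$ [2, Section 5.1]. We use the estimate of Mallows' type [11]

$$\hat z_m=x_m-\Big(1-\frac{2m}N\Big)\hat\sigma^2 .$$

**Theorem 4.3** Let $\rho\ge1$ and $\log\rho=o(N)$.

(a) Fix $\beta>0$. Uniformly on $\Theta$, with probability at least $Q(\beta)-o_P(1)$, all $m$ satisfy

$$|\hat z_m-z_m|\le\beta\sqrt{\frac2n}\,\Big|1-\frac{2m}N\Big|\,\hat\sigma^2+\frac{10\,t^{1/4}}{\sqrt N}\,(x_m+4\hat\sigma^2).$$

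(b) Uniformly in $m$,

$$\inf_{\tilde z}\ \sup_\Theta\ E\Big(\frac{\tilde z-z_m}{\sigma^2+g_m}\Big)^2=\frac{2t}N\Big[\Big(1-\frac{2m}N\Big)^2+o_P(1)\Big],$$

and $\hat z_m$ attains this value.

(c) Let $\hat m$ minimize $\hat z_m$ over $0\le m\le N$. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, uniformly on $\Theta$, with probability at least $1-\epsilon-o_P(1)$,

$$z_{\hat m}\le(1+\epsilon)\min_mz_m+C_\epsilon\sigma^2/N .$$

**Proof** In Appendix D. ◇

With known variance the risk in (b) is at most $2/N$, by (D.2). The unknown variance therefore multiplies this bound by $\log(\rho\sqrt N)$, except near $m=N/2$. Part (c) is the classical efficiency property of such criteria [2, Section 3.4]. What is added here is that it holds over all orders with no assumption that some model has small bias.

# Chapter 5. Comparison with Other Methods and Settings

## 5.1 The Output Error of a Large Model

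The estimate $x_M/(1-M/N)$ has bias $g_M/(1-M/N)$. Since $P_MU$ has rank at most $M$,

$$\sup_\Theta\frac{g_M}{\sigma^2}=\frac\rho N\|(I-P_M)U\|^2\ge\rho\lambda_{N-M}.$$

Suppose $M\le(1-c)N$ for a fixed $c>0$. By Corollary 1, $\lambda_{N-M}$ exceeds a positive constant with probability tending to one. So the worst-case bias does not vanish for any such order.

## 5.2 Periodic Input

Starting from rest matters. If the same input is repeated periodically and one period of the steady state is observed, $U$ is replaced by a circulant matrix.

**Theorem 5.2** Replace $U$ by the circulant matrix with first column $(u_0,\dots,u_{N-1})^T$, and let the input be Gaussian. There is an absolute constant $c>0$ such that, with probability tending to one,

$$R(\Theta)\ge c\min\{1,\rho/\log N\}^2 .$$

**Proof** In Appendix C.3. ◇

For fixed $\rho$ the risk rises from $(\log N)/N$ to at least order $1/\log^2N$. Consistency now requires $\rho=o(\log N)$, instead of $\log\rho=o(N)$.

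## 5.3 A System Fixed before the Input

The worst system in Theorem 4.2 may depend on the input. The term $2\log\rho/N$ does not come from this freedom.

**Theorem 5.3** In the model of Section 4.1, let $\rho\to\infty$ and $\log\rho=o(N)$. If the expectation is taken over both noise and input, every estimator satisfies

$$\sup_\Theta E\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big)^2\ge(2-o(1))\frac{\log\rho}N .$$

**Proof** In Appendix C.4. ◇

# Chapter 6. Conclusion and Future Work

An IID input applied from rest leaves about $N/t$ output directions with normalized power gain below $e^{-t}$. These directions act as residual degrees of freedom for a model which has none. They allow MDC to run with unknown variance under a subexponential bound on the gain, and they determine its best possible accuracy.

Two questions remain open here. We have not determined the input-averaged minimax risk when $\log\rho=O(\log N)$. We also do not know whether the ordinary output error, at an order close to $N-n$, performs as well as (4.1).

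# Appendix A. Proof of Theorem 3.1

The tools are standard: outer factorization, diagonal scaling and a corner perturbation of the shift. For a power series $a$, let $T(a)$ be its $N\times N$ lower triangular Toeplitz matrix. Then $T(aa')=T(a)T(a')$ and $\det T(a)=a(0)^N$. Put $x=\tau r^{2N}$.

## A.1 Upper Bound

Let $a(z)=u(rz)$. Let $O$ be the outer function with $|O|^2=|a|^2+\tau$ on the unit circle. The functions $p=a/O$ and $q=\sqrt\tau/O$ are bounded and analytic, and $|p|^2+|q|^2=1$ on the circle.

The matrices $T(p)$ and $T(q)$ are compressions of the corresponding multiplication operators. Therefore $T(p)T(p)^*+T(q)T(q)^*\preceq I$. Multiplying by $T(O)$ on the left and by its adjoint on the right gives $T(a)T(a)^*+\tau I\preceq T(O)T(O)^*$. Hence

$$\det\big(T(a)T(a)^*+\tau I\big)\le|O(0)|^{2N}=\exp\big(N\langle\log(|u|^2+\tau)\rangle_r\big). \tag{A.1}$$

Next, $T(a)_{ij}=r^{i-j}U_{ij}$. If $A$ and $B$ are index sets of size $k$, then $\sum_{i\in A}i-\sum_{j\in B}j\le k(N-k)\le N(N-k)$. The minors therefore satisfy

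$$|\det T(a)_{AB}|\ge r^{N(N-k)}|\det U_{AB}| .$$

By the Cauchy–Binet formula,

$$\det(UU^T+xI)=\sum_{k=0}^Nx^{N-k}\sum_{|A|=|B|=k}|\det U_{AB}|^2\le\det\big(T(a)T(a)^*+\tau I\big).$$

Together with (A.1) this is the upper bound.

## A.2 Lower Bound

For $|\zeta|=r^N$, let $S_\zeta$ be the lower shift matrix with $\zeta$ added in its upper right corner. Its eigenvalues are the $N$th roots of $\zeta$. Thus

$$\det u(S_\zeta)=\prod_{z^N=\zeta}u(z),\qquad u(S_\zeta)=U+\Delta,\qquad \Delta_{ij}=\sum_{l\ge1}\zeta^lu_{i-j+lN}.$$

The average of the squared Frobenius norm $\|\Delta\|_F^2$ over the argument of $\zeta$ is $Nr^{2N}b$. Write

$$U+\Delta=\begin{bmatrix}U&\sqrt x\,I\end{bmatrix}\begin{bmatrix}I\\ \Delta/\sqrt x\end{bmatrix}.$$

The Cauchy–Binet formula and the Cauchy–Schwarz inequality, followed by the inequality of the means, give

$$\prod_{z^N=\zeta}|u(z)|^2\le\det(UU^T+xI)\det\Big(I+\frac{\Delta^*\Delta}x\Big)\le\det(UU^T+xI)\Big(1+\frac{\|\Delta\|_F^2}{Nx}\Big)^N .$$

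Take logarithms and average over the argument of $\zeta$. The left side becomes $N\langle\log|u|^2\rangle_r$. By concavity the last factor contributes at most $N\log(1+b/\tau)$. ◇

# Appendix B. Proof of Lemma 1

Constants in this appendix depend only on the law of $u_0$. Let $1/2\le r=|z|<1$, and let $K$ be the least integer with $r^K\le1/8$. Then $K\ge v_r$, and $q=r^K$ lies in $[1/16,1/8]$.

## B.1 Small Values of the Transform

Write $\mathcal L(\xi,\ell)=\sup_a\Pr(a\le\xi\le a+\ell)$. The Kolmogorov–Rogozin inequality [14] states that independent real variables satisfy

$$\mathcal L\Big(\sum_k\xi_k,\ell\Big)\le C\Big(\sum_k\big(1-\mathcal L(\xi_k,\ell)\big)\Big)^{-1/2}.$$

For $k<K$, the real or the imaginary part of $z^k$ has modulus at least $1/12$. One of the series $\operatorname{Re}u(z)$ and $\operatorname{Im}u(z)$ therefore has at least $K/2$ such coefficients. Choose $\ell$ with $\mathcal L(u_0,12\ell)<1$, and cover $[-\delta,\delta]$ by intervals of length $\ell$. This gives

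$$\Pr(|u(z)|\le\delta)\le C(1+\delta)/\sqrt{v_r}. \tag{B.1}$$

For very small $\delta$ we need a second bound. Let $u'$ be an independent copy of the input and put $d=u-u'$. Choose $\alpha>0$ such that $p=\Pr(\alpha\le|d_0|\le2\alpha)>0$. Fix $J\ge1$, and call $j\in\{0,\dots,J-1\}$ good if $\alpha\le|d_{jK}|\le2\alpha$.

Condition on all $|d_k|$, and on all signs except those of $d_{jK}$ for good $j$. The remaining signs are independent and uniform. Two sign patterns which first differ at $j$ give values of $d(z)$ whose distance is at least

$$2\alpha q^j-\frac{4\alpha q^{j+1}}{1-q}>\alpha16^{-J}.$$

So at most one pattern gives $|d(z)|\le\alpha16^{-J}/2$. The number of good indices is binomial with parameters $J$ and $p$. Hence

$$\Pr\big(|u(z)|\le\alpha16^{-J}/4\big)^2\le\Pr\big(|d(z)|\le\alpha16^{-J}/2\big)\le(1-p/2)^J .$$

It follows that, for some $c\in(0,1]$ and all $\delta>0$,

$$\Pr(|u(z)|\le\delta)\le C\delta^c. \tag{B.2}$$

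Put $X_\omega=u(re^{i\omega})/\sqrt{v_r}$, and let $0<\xi\le1$. Use (B.1) if $\xi\ge1/v_r$. Otherwise $\xi\sqrt{v_r}\le\sqrt\xi$, and (B.2) applies. In both cases

$$\Pr(|X_\omega|\le\xi)\le C\xi^{c/2}. \tag{B.3}$$

## B.2 Convergence of the Mean over the Circle

Let $Y_\omega=\log(|X_\omega|^2+\epsilon)+\gamma$, with $0\le\epsilon\le1$. By (B.3) and $E|X_\omega|^2=1$, the fourth moments of $Y_\omega$ are bounded uniformly in $\omega$, $r$ and $\epsilon$.

The covariances are

$$EX_\omega\overline{X_{\omega'}}=\frac{1-r^2}{1-r^2e^{i(\omega-\omega')}},\qquad EX_\omega X_{\omega'}=\frac{1-r^2}{1-r^2e^{i(\omega+\omega')}} .$$

The largest coefficient of $X_\omega$ is $v_r^{-1/2}$, which tends to zero. By Lindeberg's theorem, for almost every $(\omega,\omega')$ the pair $(X_\omega,X_{\omega'})$ converges in law to two independent standard complex Gaussians.

The squared modulus of such a Gaussian is a unit exponential variable, whose logarithm has mean $-\gamma$. Uniform integrability gives $EY_\omega Y_{\omega'}\to0$. Integrating over $(\omega,\omega')$ and using bounded convergence proves the lemma. ◇

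# Appendix C. Lower Bounds

## C.1 Two Tools

Consider a prior with $\theta=\sigma^2\in[1-\delta,1]$. Let $B$ be its Bayes risk for squared error in $\theta$, and let $p$ be its mass outside $\Theta'$. Then

$$R(\Theta')\ge B-\delta^2p. \tag{C.1}$$

Indeed, clipping an estimator to $[1-\delta,1]$ does not increase its error. Inside $\Theta'$ the absolute error is at most the relative error, and outside it is at most $\delta$.

The van Trees inequality [8] states that $B\ge\big(EI(\theta)+\int\pi_0'^2/\pi_0\big)^{-1}$. Here $I$ is the Fisher information of a regular family, and the prior density $\pi_0$ is smooth and vanishes at the endpoints. We use

$$\pi_0(\theta)=\frac2\delta\sin^2\frac{\pi(1-\theta)}\delta,\qquad\int\frac{\pi_0'^2}{\pi_0}=\frac{4\pi^2}{\delta^2}. \tag{C.2}$$

## C.2 Lower Bound in Theorem 4.2

Fix $K>0$, and put $\delta=K\sqrt{t/N}$ and $n'=\nu(t-2\log t)$. Then $\delta\to0$ and $n'=(1+o_P(1))N/t$. Write the singular value decomposition as $U=\sum_k\sqrt{N\lambda_k}\,p_kq_k^T$.

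Draw $\theta$ from (C.2). With independent standard normal $\xi_k$, put

$$h=\sum_{k>n'}\sqrt{\frac{1-\theta}{N\lambda_k}}\ \xi_kq_k .$$

Given $\theta$, the coordinates $p_k^Ty$ are independent centered Gaussians. Their variance is $\theta$ for $k\le n'$ and $1$ for $k>n'$. Thus $I(\theta)=n'/(2\theta^2)$, and

$$B\ge\frac tN\Big(\frac12+\frac{4\pi^2}{K^2}+o_P(1)\Big)^{-1}. \tag{C.3}$$

It remains to bound the prior mass outside $\Theta_\eta$. For $k>n'$ we have $\lambda_k>t^2e^{-t}$. Given $\theta$, the covariance of $h$ is therefore at most $K\rho t^{-3/2}I/N$. The real and imaginary parts of $h(e^{i\omega})$ are centered Gaussians with variance at most $K\rho t^{-3/2}$.

By Bernstein's derivative inequality, $\|h\|_{H_\infty}$ is at most twice the maximum of $|h|$ over $\lceil2\pi N\rceil$ equally spaced points of the circle. The Gaussian maximal inequality and $\log N\le2t$ now give

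$$E\|h\|_{H_\infty}^2\le CK\rho t^{-3/2}\log N\le2CK\rho t^{-1/2}.$$

Also $E\|Uh\|^2\le\delta N$. By Markov's inequality,

$$p\le\frac{2CKt^{-1/2}+\delta/\eta}{1-\delta}\to0 .$$

So $\delta^2p=o(t/N)$. Combine (C.1) with (C.3), and let $K\to\infty$. ◇

## C.3 Proof of Theorem 5.2

Apart from at most two $\chi_1^2$ variables, the $\lambda_k$ of the circulant matrix are independent unit exponential variables, each repeated twice. Truncating their reciprocals at $N\sqrt{\log N}$ and applying Chebyshev's inequality gives

$$\frac1N\sum_k\frac1{\lambda_k}=(1+o_P(1))\log N .$$

Work on the event that this sum is at most $2\log N$, and put $\delta=\min\{1,\rho/\log N\}/32$. Give equal weight to two hypotheses:

- $h=0$ and $\sigma^2=1$;
- $h\sim N(0,\delta(U^TU)^{-1})$ and $\sigma^2=1-\delta$.

Under both, $y\sim N(0,I)$. Hence $B=\delta^2/4$. Under the second, $E\|h\|^2\le\rho/16$, so Markov's inequality gives $p\le1/30$. By (C.1), $R(\Theta)\ge\delta^2/5$. ◇

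## C.4 Proof of Theorem 5.3

Put $s=\log\rho-\log\log\rho$ and $\delta=K\sqrt{s/N}$. Draw $\theta$ from (C.2), and draw $h\sim N(0,e^sI/N)$ independently of $\theta$ and of the input. Since $E\|h\|^2=\rho/\log\rho$, we have $p\to0$.

Given the input and $\theta$, the output has law $N(0,\theta I+e^sUU^T/N)$. By Theorem 3.2,

$$I(\theta)=\frac12\sum_k\frac1{(\theta+e^s\lambda_k)^2}\le\frac1{2(1-\delta)^2}\sum_k\frac1{1+e^s\lambda_k}=(1+o_P(1))\frac N{2s}.$$

Thus (C.3) holds conditionally on the input, with $s$ in place of $t$. Average over the input, apply the clipping argument of (C.1), and let $K\to\infty$. ◇

# Appendix D. Proof of Theorem 4.3

Define

$$L_m=w^T(I-P_m)Uh,\qquad W_m=\|P_mw\|^2-m\sigma^2,\qquad e_m=\frac{2L_m+W_N-2W_m}N .$$

Expanding the squares gives $Nz_m=Ng_m+m\sigma^2+W_m$ and

$$x_m-\Big(1-\frac{2m}N\Big)\sigma^2-z_m=e_m,\qquad \hat z_m-z_m=e_m-\Big(1-\frac{2m}N\Big)(\hat\sigma^2-\sigma^2). \tag{D.1}$$

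The linear and quadratic parts of $e_m$ are centered and uncorrelated, so

$$Ee_m^2=\frac{4\sigma^2g_m+2\sigma^4}N\le\frac{2(\sigma^2+g_m)^2}N. \tag{D.2}$$

The process $W_m$ is a random walk with steps $\sigma^2(\chi_1^2-1)$. Read backward from $L_N=0$, the process $L_m$ has independent Gaussian increments and variance $\sigma^2Ng_m$. The maximal inequality for its exponential martingale gives, for $a,\kappa>0$,

$$\Pr\big(\exists m:\ |L_m|>\kappa\sigma^2Ng_m/2+a/\kappa\big)\le2e^{-a}. \tag{D.3}$$

## D.1 Simultaneous Bounds

Take $a=t^{1/4}$ and $\kappa=1/(\sigma^2\sqrt N)$. By Kolmogorov's inequality, $\max_m|W_m|\le a\sigma^2\sqrt N$ except with probability $2/a^2$. Together with (D.3), this shows that with probability tending to one

$$|e_m|\le\frac{5a(\sigma^2+g_m)}{\sqrt N}\quad\text{for all }m .$$

For large $N$ we have $5a/\sqrt N\le1/2$. Then (D.1) and $z_m\ge g_m$ imply $\sigma^2+g_m\le2x_m+4\sigma^2$.

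By Theorem 4.2, with probability $Q(\beta)-o_P(1)$ we have both $|\hat\sigma^2-\sigma^2|\le\beta\sqrt{2/n}\,\hat\sigma^2$ and $\sigma^2\le2\hat\sigma^2$. Substituting these bounds in (D.1) proves (a).

## D.2 Optimality

The upper bound in (b) follows from (D.1), (D.2), Theorem 4.2 and Minkowski's inequality.

For the lower bound we may assume $m\ne N/2$. Let an estimator $\tilde z$ have worst-case risk $\varrho^2$, and put $\tilde\sigma^2=(x_m-\tilde z)/(1-2m/N)$. By (D.1),

$$\Big(1-\frac{2m}N\Big)(\tilde\sigma^2-\sigma^2)=e_m+z_m-\tilde z .$$

On $\Theta_\eta$ we have $g_m\le\eta\sigma^2$. Therefore

$$\Big|1-\frac{2m}N\Big|\sqrt{R(\Theta_\eta)}\le(1+\eta)\big(\varrho+\sqrt{2/N}\big).$$

Apply Theorem 4.2, recall that $t\to\infty$, and let $\eta\downarrow0$.

## D.3 Order Selection

Fix $0<\delta<1/10$. Use (D.3) with $\kappa=2\delta/\sigma^2$, the strong law of large numbers for $W_m$, and Theorem 4.2. They give a constant $C=C(\delta,\epsilon)$ such that, with probability at least $1-\epsilon-o_P(1)$, all $m$ satisfy

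$$|L_m|\le\delta Ng_m+C\sigma^2,\qquad|W_m|\le\delta m\sigma^2+C\sigma^2,\qquad|\hat\sigma^2-\sigma^2|\le\delta\sigma^2 .$$

In particular $Nz_m\ge(1-\delta)(Ng_m+m\sigma^2)-C\sigma^2$. By (D.1), apart from a term which does not depend on $m$, the difference $\hat z_m-z_m$ equals

$$\frac2N\big[L_m-W_m+m(\hat\sigma^2-\sigma^2)\big].$$

Its absolute value is at most $6\delta z_m+6C\sigma^2/N$. Since $\hat z_{\hat m}\le\hat z_m$,

$$(1-6\delta)z_{\hat m}\le(1+6\delta)z_m+12C\sigma^2/N\quad\text{for all }m .$$

Choosing $\delta$ small enough proves (c). ◇

# Bibliography

[1] R. Basu, A. Bose, S. Ganguly and R. S. Hazra. Spectral properties of random triangular matrices. *Random Matrices: Theory and Applications*, vol. 1, 2012. arXiv:1110.1062.

[2] S. Beheshti. *Minimum Description Complexity*. PhD thesis, MIT, 2002.

[3] A. Böttcher and S. M. Grudsky. *Spectral Properties of Banded Toeplitz Matrices*. SIAM, 2005.

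[4] D. Cheliotis. Triangular random matrices and biorthogonal ensembles. arXiv:1404.4730, 2014.

[5] M. S. Derpich, M. Müller and J. Østergaard. The entropy gain of linear systems and some of its implications. *Entropy*, vol. 23, article 947, 2021.

[6] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, vol. 101, pp. 269–284, 2014.

[7] K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. *American Journal of Mathematics*, vol. 126, pp. 121–189, 2004.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, vol. 1, pp. 59–79, 1995.

[9] L. Janson, R. F. Barber and E. Candès. EigenPrism: inference for high dimensional signal-to-noise ratios. *Journal of the Royal Statistical Society B*, vol. 79, 2017. arXiv:1505.02097.

[10] P. Manrique. The condition number of a random banded Toeplitz matrix is typically large. arXiv:2602.12581, 2026.

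[11] C. L. Mallows. Some comments on $C_p$. *Technometrics*, vol. 15, pp. 661–675, 1973.

[12] F. Nazarov, A. Nishry and M. Sodin. Log-integrability of Rademacher Fourier series, with applications to random analytic functions. *St. Petersburg Mathematical Journal*, vol. 25, 2014.

[13] Y. Peres and B. Virág. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Mathematica*, vol. 194, pp. 1–35, 2005.

[14] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, vol. 6, pp. 94–97, 1961.

[15] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, vol. 24, 2018. arXiv:1602.08006.

[16] H. Wunderlich. Theory and applications of Hardy-space resultants. arXiv:2612.41445.
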